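# Backpropagation in the Path Integral Sampler: Cauchy gradients and a sharp batch threshold on two-mode targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path Integral Sampler (PIS) learns a control by backpropagating a cost through a stochastic differential equation. We determine how many trajectories this gradient needs on a mixture of two Gaussians that share the covariance of the uncontrolled process and lie $2\sqrt S$ standard deviations apart. We work in continuous time, let $S\to\infty$, and consider controls that are exact except possibly for the mode weights. The threshold is $e^{2S/3}$ trajectories, the $4/3$ power of the Langevin relaxation time. Above it, the batch gradient converges to the true gradient. For growing batches below it, the batch gradient converges to a centered Cauchy variable whose law does not depend on the target weights. We also find the limit inside the critical window. When only the weight parameter is trained and the batch size divided by the learning rate is below the threshold, gradient descent with vanishing learning rate becomes a driftless jump process. This process loses a mode in time average, even when started at the global optimum. For the same parameter, we prove a finite-sample exponential lower bound for every optimizer that sees the target only through slightly noisy gradients.

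## 1 Introduction

We ask how much it costs to train a sampler on a target with separated modes. The Path Integral Sampler of Zhang & Chen (2022) reaches its target in finite time by steering a Brownian motion with a learned control. Their Theorems 2 and 3 show that a nearly optimal control gives good samples and importance weights, with no mixing time in the bounds. Their Algorithm 1 looks for such a control by differentiating the cost of simulated trajectories. A guarantee for this step would complete the method. We show that the step is exponentially expensive even for two Gaussian modes and a single unknown parameter.

Several difficulties of this gradient are known. Its variance does not vanish at the optimum, which motivated the log-variance loss (Nüsken & Richter, 2021; Richter & Berner, 2024) and the use of the "sticking the landing" estimator (Roeder et al., 2017; Vargas et al., 2023). Mode collapse is well documented for neural samplers (He et al., 2025). Soletskyi et al. (2024) explain it in variational inference through the gradient flow of the population loss. In our example that flow finds the optimum, so the cause is different. Scores are known to be insensitive to the weights of separated modes (Wenliang & Kanagawa, 2020; Grenioux & Noble, 2026). The PIS loss is sensitive to these weights and its gradient is unbiased, so one might expect PIS to avoid that problem.

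The closest ideas come from differentiable simulation. Suh et al. (2022) observe that an unbiased pathwise gradient can behave as if it were biased when rare events carry its mean. Eyink et al. (2004) find power-law tails in adjoint sensitivities of chaotic systems, and Şimşekli et al. (2019) propose stable laws as a model of gradient noise. To our knowledge, neither a limit law nor a sharp sample requirement has been derived for the gradient of a diffusion sampler. Our proof uses the Wright–Fisher diffusion (Kimura, 1955) and the idea of following the critical trajectory of a bifurcating flow (Bass & Burdzy, 1999). The location of the threshold follows the principle of Chatterjee & Diaconis (2018) that importance sampling needs $\exp(\mathrm{KL})$ samples.

Our contributions, all in continuous time, are the following. 1) For any target with a smooth Lipschitz optimal control, we bound the gradient variance at the optimum from below in terms of the bottlenecks of the target. 2) For the two-mode targets and controls of Section 2.2, we find the limit law of the gradient at every growing batch size. 3) We derive the limiting dynamics of the weight parameter under gradient descent, and show that it collapses below the threshold. 4) We give an exponential lower bound for arbitrary optimizers of that parameter with noisy gradients.

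## 2 Training problem and two-mode targets

### 2.1 Pathwise gradients

PIS simulates $d\mathbf x_t=\mathbf u_t(\mathbf x_t)\,dt+d\mathbf w_t$ in $\mathbb R^d$ from $\mathbf x_0=0$. For a target $\mu$ and $\mu^0=\mathcal N(0,T\mathbf I)$, it minimizes the expectation of
$$\int_0^T\tfrac12\|\mathbf u_t\|^2dt+\Psi(\mathbf x_T),\qquad \Psi=\log(\mu^0/\mu).$$
The minimizer is $\mathbf u^*_t=\nabla\log\phi_t$, where $\partial_t\phi+\frac12\Delta\phi=0$ and $\phi_T=\mu/\mu^0$. It gives $\mathbf x_T\sim\mu$.

Let $\mathbf v_t(\mathbf x)$ be the derivative of the control with respect to one parameter. Backpropagation through one trajectory returns
$$G=\int_0^T\mathbf u_t'\dot{\mathbf z}_t\,dt+\nabla\Psi(\mathbf x_T)'\mathbf z_T,\qquad \dot{\mathbf z}_t=\mathbf v_t+(\nabla\mathbf u_t)\mathbf z_t,\quad \mathbf z_0=0,\tag{1}$$
where a prime on a vector denotes transposition. The sticking-the-landing estimator is $G^{\rm stl}=G+\int_0^T((\nabla\mathbf u_t)\mathbf z_t)'d\mathbf w_t$. We write $\bar G_B$ and $\bar G^{\rm stl}_B$ for averages over $B$ independent trajectories.

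**Proposition 1** (Proof in Appendix A). *Suppose $\mathbf u^*$ is smooth on $[0,T]\times\mathbb R^d$ with bounded Jacobian, and $\mathbf v$ is bounded. Let $h$ be a nonconstant $C^1$ Lipschitz function, and let $\dot h=\mathbb E[\nabla h(\mathbf x_T)'\mathbf z_T]$ be the rate at which the parameter changes $\mathbb Eh(\mathbf x_T)$. At $\mathbf u=\mathbf u^*$,*
$$\sqrt{\operatorname{Var}G}\ \ge\ \frac{|\dot h|}{\sqrt{T\,\mathbb E_\mu\|\nabla h\|^2}}-\sqrt T\,\|\mathbf v\|_\infty .$$

Take $h$ to be a smoothed indicator of one mode. Then $\mathbb E_\mu\|\nabla h\|^2$ is the small quantity that makes Langevin dynamics slow, and every parameter that moves mass between modes inherits it. A large variance does not by itself prevent training, so we next study the distribution of $G$.

### 2.2 Two-mode targets

Fix $\mathbf a\in\mathbb R^d$. Put $S=\|\mathbf a\|^2/T$ and $q(\theta)=(1+\tanh\theta)/2$, and define
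$$\mu_\theta=q(\theta)\,\mathcal N(\mathbf a,T\mathbf I)+(1-q(\theta))\,\mathcal N(-\mathbf a,T\mathbf I),\qquad \mathbf u^\theta(\mathbf x)=\frac{\mathbf a}{T}\tanh\Big(\frac{\mathbf a'\mathbf x}{T}+\theta\Big).$$
Since $\mu_\theta/\mu^0=e^{-S/2}\cosh(\mathbf a'\mathbf x/T+\theta)/\cosh\theta$, the control $\mathbf u^\theta$ is optimal for $\mu_\theta$. It satisfies Condition 1 of Zhang & Chen with $C_0=C_1=S/T$.

The target is $\mu=\mu_{\theta^*}$. The loss of $\mathbf u^\theta$ equals $D_{\rm KL}(\mu_\theta\|\mu)$, which is convex in $q(\theta)$ and vanishes only at $\theta^*$. Thus the model is exact and has no spurious local minimum.

In the time $s=St/T\in[0,S]$, the process $Y_s=\mathbf a'\mathbf x_t/T+\theta$ solves
$$dY_s=\tanh Y_s\,ds+dW_s,\qquad Y_0=\theta,\tag{2}$$
with $W$ a scalar Brownian motion. We extend it to all $s\ge0$ and write $\chi(y)=\operatorname{sech}^2y$, so that $\chi=4q(1-q)$.

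We consider directions $\mathbf v=(\mathbf a/T)\,v(s,Y_s)$. Components of $\mathbf v$ orthogonal to $\mathbf a$ contribute nothing to (1).

## 3 Limits of backpropagation

All limits are taken as $S\to\infty$ with $\theta^*$ fixed. We say that $n=n(S)$ is *at level* $\rho\in[0,1]$ if $n\to\infty$ and
$$\Phi\bigg(\frac{\log n-2S/3}{\sqrt{4S/27}}\bigg)\to\rho,$$
where $\Phi$ is the standard normal distribution function. For any $\delta>0$, a growing $n\le e^{(2/3-\delta)S}$ is at level 0, and $n\ge e^{(2/3+\delta)S}$ is at level 1. We denote by $C_t$ the Cauchy process with $\mathbb Ee^{i\xi C_t}=e^{-t|\xi|}$.

### 3.1 The batch gradient

**Theorem 1** (Proof in Appendix B). *Fix $\theta$ and a bounded continuous $v:[0,\infty)\times\mathbb R\to\mathbb R$, and evaluate the gradient at $\mathbf u^\theta$. Let*
$$\alpha=\mathbb E\int_0^\infty v(s,Y_s)\chi(Y_s)\,ds,\qquad g=\alpha\,(\theta-\theta^*).$$
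*Then $\mathbb EG\to g$. There is a finite $\beta\ge|\alpha|$, depending only on $\theta$ and $v$, such that for $B$ at level $\rho$,*
$$\bar G_B\ \Rightarrow\ \rho\,g+(1-\rho)\,\frac{\pi\beta}{2}\,C_1,\qquad\qquad \bar G^{\rm stl}_B\ \Rightarrow\ \rho\,g .$$
*If $v$ has constant sign, then $\beta=|\alpha|$.*

At level 0, the limit contains no information about the target weights, and enlarging the batch does not reduce its spread. Sticking the landing removes the noise but recovers none of the signal.

**The weight parameter:** Differentiation in $\theta$ corresponds to $v=\chi$, and $\alpha=\beta=\chi(\theta)$. At level 0, the limit is $2\pi q(1-q)\,C_1$ with $q=q(\theta)$.

**Network parameters:** The theorem applies to any architecture at a point where it represents some $\mathbf u^\theta$. This includes the gradient-informed policy of Zhang & Chen at its optimum $\mathbf u^{\theta^*}=\mathbf x/T+\nabla\log\mu$. An output bias along $\mathbf a/T$ corresponds to $v=1$. At level 0, its batch gradient converges to $\pi H(q)\,C_1$, where $H$ is the binary entropy in nats.

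**Origin of the threshold:** The signal is carried by trajectories that are still undecided between the modes at the final time. A trajectory reaches sensitivity $\ell$ to its initial condition with probability of order $1/\ell$, which produces the Cauchy tail. Along the trajectories that carry the signal, the sensitivity grows like $e^{2s/3}$. A batch of size $B$ therefore follows them only until time about $\frac32\log B$.

### 3.2 Training dynamics

Consider Algorithm 1 of Zhang & Chen with plain gradient steps on the weight parameter,
$$\theta_{k+1}=\theta_k-\gamma\,\bar G_B(\theta_k),$$
with a fixed $\theta_0$ and fresh trajectories at each step.

**Theorem 2** (Proof in Appendix C). *Let $\gamma\to0$, let the batch size $B\ge1$ be arbitrary, and suppose $B/\gamma$ is at level $\rho$. Then $(\theta_{\lfloor t/\gamma\rfloor})_{t\ge0}$ converges in law, in the Skorokhod topology, to the solution of*
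$$d\Theta_t=-\rho\,\chi(\Theta_t)(\Theta_t-\theta^*)\,dt+(1-\rho)\,\frac\pi2\,\chi(\Theta_{t-})\,dC_t,\qquad\Theta_0=\theta_0.\tag{3}$$
*If $\rho=1$, then $\Theta_t\to\theta^*$. If $\rho=0$, the law of $\Theta$ does not depend on $\theta^*$, and as $t\to\infty$,*
$$\frac1{\log t}\int_0^tq(\Theta_r)\big(1-q(\Theta_r)\big)\,dr\ \Rightarrow\ \frac1{4\pi\sup_{r\le1}|C_r|}.\tag{4}$$

The ratio $B/\gamma$ is the number of trajectories spent per unit of gradient-flow time. At level 0, (4) says that the weight of the lighter mode has time average of order $(\log t)/t$. This holds even for $\theta_0=\theta^*$. The limiting rate of collapse is the same for all learning rates and batch sizes in this regime.

### 3.3 Arbitrary optimizers

The next bound covers clipping, Adam and any schedule. An *optimizer with precision $\eta>0$* chooses $\theta\in\mathbb R$ adaptively in each round. It receives a fresh trajectory under $\mathbf u^\theta$ and the number $G+\eta\zeta$. Here $G$ is the gradient in $\theta$, and $\zeta$ is an independent standard normal that models numerical error. The optimizer has no other access to the target. In particular, it does not see loss values.

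**Theorem 3** (Proof in Appendix D). *Let $S>0$ and $|\theta_1^*|,|\theta_2^*|\le R$. After $n$ rounds, the output laws of any such optimizer on the two targets differ in total variation by at most*
$$3e^{2R}\,n\,\eta^{-1/2}\exp\Big(-\tfrac{\sqrt5-1}{4}\,S\Big).$$

If $\eta=e^{-o(S)}$, distinguishing the weights $(0.01,0.99)$ from $(0.99,0.01)$ thus takes at least $e^{(0.309-o(1))S}$ trajectories.

## 4 Comparison with other methods

**Langevin dynamics:** The barrier between the modes has height $S/2+O(1)$. By the one-dimensional criterion of Muckenhoupt (1972) and tensorization, $\mu$ has Poincaré constant $Te^{S/2+o(S)}$. The threshold $e^{2S/3}$ is therefore exponentially larger than the Langevin relaxation time, measured in units of $T$.

**Log-variance training:** Under $\mathbf u^\theta$, the negative logarithm of the path importance weight is $L=\log(\mu_\theta/\mu)(\mathbf x_T)$, up to the unknown normalizing constant. The derivative of the loss is $\operatorname{Cov}(\tanh Y_S,L)$. From two independent trajectories,
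$$\tfrac12\big(\tanh Y_S^{(1)}-\tanh Y_S^{(2)}\big)\big(L^{(1)}-L^{(2)}\big)$$
estimates this derivative without bias. Up to a constant factor, it is the log-variance gradient. The oscillation of $L$ is at most $2|\theta-\theta^*|$, so the estimator is bounded by $2|\theta-\theta^*|$ for every $S$. The exponential cost in Section 3 is thus caused by the choice of gradient estimator.

## 5 Conclusion

**Contributions.** On the two-mode targets above, backpropagation in PIS has a sharp threshold at $e^{2S/3}$ trajectories, with a Gaussian critical window. Below it, the limiting gradient is pure Cauchy noise and the limiting training dynamics collapses. Hence no polynomial training guarantee for these gradient steps follows from a Lipschitz optimal control, an exact model and a benign loss.

**Limitations.** We do not analyze time discretization. Theorems 1–3 concern two Gaussian modes with covariance $T\mathbf I$, and Theorems 1 and 2 are asymptotic. Theorem 1 treats general directions, but only at the controls $\mathbf u^\theta$. Theorems 2 and 3 train $\theta$ alone. A network that leaves this family could place trajectories between the modes and obtain signal there, which our results do not exclude.

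## A Proof of Proposition 1

The heat equation for $\phi$ and Itô's formula give $d\mathbf u^*_t(\mathbf x_t)=\nabla\mathbf u^*_t\,d\mathbf w_t$. The Jacobian is symmetric, and $\nabla\Psi=-\mathbf u^*_T$. Integration by parts in (1) yields
$$G=-\int_0^T(\dot{\mathbf z}_t-\mathbf v_t)'d\mathbf w_t .$$
By the Itô isometry and the triangle and Cauchy–Schwarz inequalities,
$$\sqrt{\operatorname{Var}G}\ge\sqrt{\mathbb E\|\mathbf z_T\|^2/T}-\sqrt T\|\mathbf v\|_\infty.$$
Finally, $\dot h^2\le\mathbb E_\mu\|\nabla h\|^2\;\mathbb E\|\mathbf z_T\|^2$. ∎

## B Proof of Theorem 1

By linearity we assume $|v|\le1$. For use in Appendix C, we allow the starting point of (2) to vary with $S$ and converge to $\theta$, and we suppress this in the notation. Constants $K$ may depend on $\theta$, $\theta^*$ and the test function.

### B.1 Notation and preliminary lemmas

Put $m_s=\tanh Y_s$, $\chi_s=1-m_s^2$, and
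$$A_s=\int_0^s\chi_r\,dr,\quad J_s=e^{A_s},\quad D_s=J_s\chi_s,\quad I_s=\int_0^s\frac{v(r,Y_r)}{J_r}\,dr,\quad \bar I_s=\int_0^s\frac{dr}{J_r}.$$
Itô's formula gives
$$dm=\chi\,dW,\qquad dJ=D\,ds,\qquad dD=-2mD\,dW.$$

The sensitivity $Z=\mathbf a'\mathbf z/T$ solves $dZ=(v+\chi Z)ds$, so $Z=JI$. Formula (1) becomes
$$G=\int_0^Sm\,dZ-\tanh(Y_S+\theta^*-\theta)Z_S .$$
Integrating by parts, we obtain
$$G=M_S+G^{\rm stl},\qquad M_s=-\int_0^sZ\,dm=-\int_0^sID\,dW,\qquad G^{\rm stl}=I_SD_S\,b(Y_S),\tag{5}$$
where
$$b(y)=\frac{\tanh y-\tanh(y+\theta^*-\theta)}{\chi(y)}=\frac{\sinh(\theta-\theta^*)\cosh y}{\cosh(y+\theta^*-\theta)}.$$
The function $b$ is bounded and continuous, and $\int b\,\chi/2\,dy=\theta-\theta^*$.

Let $\mathbb P$ be the law of (2). Up to time $s$, its density with respect to Brownian motion started at $\theta$ is
$$e^{-s/2}\cosh Y_s/\cosh\theta.\tag{6}$$
Hence $Y$ is a mixture of Brownian motions with drifts $\pm1$. Almost surely under $\mathbb P$, $\chi_s$ decays exponentially, $J_\infty<\infty$ and $m_\infty=\pm1$. Also, (6) gives $\mathbb E\chi_s\le e^{-s/2}$.

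Let $\widetilde{\mathbb P}$ be the law of the diffusion with reversed drift,
$$dY=-\tanh Y\,ds+d\widetilde W .$$
It is positive recurrent with invariant density $\chi/2$, under which $m$ is uniform on $[-1,1]$. By Girsanov's theorem and optional stopping, for any stopping time $\sigma$ and any $\mathcal F_\sigma$-measurable $F\ge0$,
$$\mathbb E[FD_\sigma;\sigma<\infty]=\chi(\theta)\,\widetilde{\mathbb E}[F;\sigma<\infty].\tag{7}$$

For $k\ge1$, (7) gives $\widetilde{\mathbb E}J_s^{-k}\le\widetilde{\mathbb E}J_s^{-1}=\mathbb E\chi_s/\chi(\theta)$. By Minkowski's inequality,
$$\|\bar I_\infty-\bar I_t\|_{L^k(\widetilde{\mathbb P})}\le K_k\,e^{-t/(2k)}.\tag{8}$$
Let $I$ denote a variable with the law of $I_\infty$ under $\widetilde{\mathbb P}$. By (7), $\alpha=\chi(\theta)\mathbb EI$. We define
$$\beta=\chi(\theta)\,\mathbb E|I|.$$
This is finite and at least $|\alpha|$, with equality when $v$ has constant sign.

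**Lemma 1.** *Under $\widetilde{\mathbb P}$, the triple*
$$\Big(I_S,\ \frac{A_S-2S/3}{\sqrt{4S/27}},\ Y_S\Big)$$
*converges in law to three independent variables: $I$, a standard normal, and a variable with density $\chi/2$.*

*Proof.* The drift $-\tanh$ is decreasing, so two solutions driven by the same noise never move apart. Consequently, along any convergent sequence of starting points, $Y_S$ converges to the invariant law, $S^{-1}\int_0^Sm^2ds\to1/3$, and the path converges on bounded intervals.

Itô's formula for $\log\cosh Y$ gives
$$A_s=\frac23s+\frac23\log\frac{\cosh Y_s}{\cosh Y_0}-\frac23\int_0^sm\,d\widetilde W.$$
The martingale central limit theorem now gives the normal limit, again along any convergent sequence of starting points.

For independence, fix $t$. Changing $A_S$ by a bounded amount does not affect its normalized limit. The Markov property at time $t$ therefore shows that $I_t$ and the normalized $A_{S-t}$ are asymptotically independent.

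For bounded Lipschitz $h$, the functions $y\mapsto\widetilde{\mathbb E}_yh(Y_t)$ are uniformly Lipschitz and converge to $\int h\chi/2$ as $t\to\infty$. The laws of $Y_{S-t}$ converge to the invariant law. Hence $\widetilde{\mathbb E}[h(Y_S)\mid\mathcal F_{S-t}]\to\int h\chi/2$ in $L^1$, as $S\to\infty$ and then $t\to\infty$. In the same limit, (8) lets us replace $I_t$ by $I_S$. ∎

For $\ell\ge1$, let $\sigma_\ell=\inf\{s:J_s=\ell\}$. Let $\mathbb P_{\rm u}$ be the law of (2) with $m_0$ uniform on $[-1,1]$.

**Lemma 2.**

*(a) We have $\mathbb P_{\rm u}(\sigma_\ell<\infty)=1/\ell$. Given this event, the path after $\sigma_\ell$ has law $\mathbb P_{\rm u}$.*

*(b) Let $\ell$ be at level $\rho$. Write $\sigma=\sigma_\ell$ and $\mathbb P_\ell=\mathbb P(\,\cdot\mid\sigma<\infty)$. Then $\ell\,\mathbb P(\sigma<\infty)\to\frac32\chi(\theta)$, and under $\mathbb P_\ell$:*

1. *$\bar I_\sigma$ is bounded in $L^2$.*
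2. *$\mathbb P_\ell(S-t<\sigma\le S)\to0$ for each fixed $t$.*
3. *The indicator $\mathbf 1\{\sigma\le S\}$, the variable $I_\sigma$ and the path after $\sigma$ converge jointly to independent limits. These are a Bernoulli$(1-\rho)$ variable, $I$, and a path with law $\mathbb P_{\rm u}$. The law of the path converges in total variation.*

*Proof.* Under $\widetilde{\mathbb P}$ we have $A_\infty=\infty$ and $dm=\chi(d\widetilde W-2m\,ds)$. In the clock $A$, the process $m$ has generator
$$\tfrac12(1-m^2)\partial_m^2-2m\,\partial_m .$$
This is the generator of one coordinate of Brownian motion on the unit sphere of $\mathbb R^5$. Its invariant density is $\frac34(1-m^2)$. The heat kernel of the sphere converges uniformly, so the transition density over a clock interval $u$ is
$$\tfrac34(1-m^2)(1+o(1))\quad\text{as }u\to\infty,\tag{9}$$
uniformly in both endpoints. Since $D_\sigma=\ell\chi_\sigma$, (7) gives
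$$\mathbb E[F;\sigma<\infty]=\frac{\chi(Y_0)}{\ell}\,\widetilde{\mathbb E}\Big[\frac F{1-m_\sigma^2}\Big].\tag{10}$$

(a) Integrate (10) against $dm_0/2$ and use the invariance of the density $1-m^2$. This gives $\mathbb P_{\rm u}(m_\sigma\in dm,\ \sigma<\infty)=dm/(2\ell)$. The strong Markov property completes the proof.

(b) By (9), $\widetilde{\mathbb E}\chi_\sigma^{-1}\to3/2$, which gives the probability of $\{\sigma<\infty\}$. Also by (9), $\widetilde{\mathbb E}\chi_\sigma^{-3/2}$ is bounded. Thus the density of $\mathbb P_\ell$ with respect to $\widetilde{\mathbb P}$ on $\mathcal F_\sigma$ is bounded in $L^{3/2}$. Hölder's inequality and (8) give item 1.

Hölder's inequality also shows that events in $\mathcal F_\sigma$ with vanishing $\widetilde{\mathbb P}$-probability have vanishing $\mathbb P_\ell$-probability. The event in item 2 implies $0\le A_S-\log\ell\le t$, so item 2 follows from Lemma 1.

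For item 3, put $u=\min(S^{1/4},\frac12\log\ell)$ and $\tau=\sigma_{\ell e^{-u}}$. Consider the pair consisting of the path up to $\tau$ and the path after $\sigma$. By (9), (10) and the strong Markov property, its law under $\mathbb P_\ell$ is within $o(1)$ of $\widetilde{\mathbb P}|_{\mathcal F_\tau}\otimes\mathbb P_{\rm u}$ in total variation.

The event $\{\tau\le S<\sigma\}$ equals $\{\log\ell-u\le A_S<\log\ell\}$, and it is negligible by Lemma 1. Since $\tau\ge\frac12\log\ell$, (8) shows that $I_\tau$, $I_\sigma$ and $I_S$ differ by $o(1)$ in $\widetilde{\mathbb P}$-probability.

We may therefore replace $(\mathbf 1\{\sigma\le S\},I_\sigma)$ by $(\mathbf 1\{\tau\le S\},I_\tau)$ under $\mathbb P_\ell$. Under $\widetilde{\mathbb P}$, the latter pair has the same limit as $(\mathbf 1\{A_S\ge\log\ell\},I_S)$. Lemma 1 identifies that limit. ∎

**Lemma 3.** *Under $\mathbb P_{\rm u}$, the variable $\Gamma=-\int_0^\infty J\,dm$ is symmetric. The function $F(x)=x\,\mathbb P_{\rm u}(|\Gamma|>x)$ is bounded and tends to $2/3$.*

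*Proof.* Symmetry follows from $Y\mapsto-Y$. Integration by parts gives $|\int_0^{\sigma_\ell}J\,dm|\le2\ell$. By Lemma 2(a),
$$\big|\Gamma-\mathbf 1\{\sigma_\ell<\infty\}\,\ell\,\widehat\Gamma\big|\le2\ell,$$
where $\widehat\Gamma$ has the law of $\Gamma$ conditionally on $\sigma_\ell<\infty$. For $x\ge y>2$, the choice $\ell=x/y$ gives
$$F(x)\le\frac{y}{y-2}F(y-2).$$
So $F$ is bounded and $\limsup F\le\liminf F$. Thus $F$ has a limit.

To find it, set
$$N_s=\int_0^s(1-m_rm_\infty)\,dJ_r.$$
Integration by parts gives $\Gamma=m_0-m_\infty-m_\infty N_\infty$, so $\big||\Gamma|-N_\infty\big|\le2$. Since $m$ is a bounded martingale, Lemma 2(a) yields
$$\mathbb E_{\rm u}N_{\sigma_\ell}=\mathbb E_{\rm u}\int_0^{\sigma_\ell}\chi\,dJ=\int_1^\ell\mathbb E_{\rm u}[\chi_{\sigma_x};\sigma_x<\infty]\,dx=\frac23\log\ell .$$
The variables $N_{\sigma_\ell}$ and $N_\infty\wedge2\ell$ lie in $[0,2\ell]$ and agree outside an event of probability $1/\ell$. Hence
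$$\int_0^{2\ell}F(x)\frac{dx}x=\mathbb E_{\rm u}(|\Gamma|\wedge2\ell)=\frac23\log\ell+O(1),$$
and the limit of $F$ is $2/3$. ∎

### B.2 The main estimate

**Lemma 4.** *Let $f\in C_b^2(\mathbb R)$ with $f(0)=0$, and let the real number $n$ be at level $\rho$. Then*
$$n\,\mathbb Ef(G/n)\to\rho g f'(0)+(1-\rho)\frac\beta2\int_0^\infty\frac{f(x)+f(-x)}{x^2}\,dx,$$
*and $n\,\mathbb Ef(G^{\rm stl}/n)\to\rho gf'(0)$.*

*Proof.* Fix $\epsilon\in(0,1)$ and put $\ell=\epsilon n$, which is also at level $\rho$. Write $\sigma=\sigma_\ell$. We let $S\to\infty$ first and $\epsilon\to0$ afterwards.

**Trajectories with $\sigma>S$.** By (7), (8) and $D\,ds=dJ$,
$$\mathbb EM_{\sigma\wedge S}^2\le\mathbb E\int_0^\sigma I_s^2D_s^2\,ds=\chi(\theta)\,\widetilde{\mathbb E}\int_0^\sigma I_s^2\,dJ_s\le K\ell .$$
On $\{\sigma>S\}$ we have $D_S\le\ell$, so likewise $\mathbb E[(G^{\rm stl})^2;\sigma>S]\le K\ell$. Taylor's formula gives
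$$n\,\mathbb E[f(G/n);\sigma>S]=f'(0)\,\mathbb E[G;\sigma>S]+O(\epsilon).$$

By (7), (8) and Lemma 1,
$$\mathbb E[G^{\rm stl};\sigma>S]=\chi(\theta)\,\widetilde{\mathbb E}[I_S\,b(Y_S);A_S<\log\ell]\to\rho g .$$
Optional stopping gives $\mathbb E[M_S;\sigma>S]=-\mathbb E[M_\sigma;\sigma\le S]$. On $\{\sigma\le S\}$, define
$$U=M_\sigma/\ell,\qquad V=(G-M_\sigma)/\ell.$$
Combining these facts,
$$n\,\mathbb Ef(G/n)=\rho gf'(0)+n\,\mathbb P(\sigma<\infty)\,\mathbb E_\ell\big[f(\epsilon U+\epsilon V)-\epsilon f'(0)U;\ \sigma\le S\big]+O(\epsilon)+o(1).\tag{11}$$
By Lemma 2(b), $n\,\mathbb P(\sigma<\infty)\to3\chi(\theta)/(2\epsilon)$.

**Trajectories with $\sigma\le S$.** Use hats for quantities computed from the path after $\sigma$. Then
$$Z_{\sigma+s}=\widehat J_s(\ell I_\sigma+e_s),$$
where $e$ is adapted and $|e_s|\le s$.

Under $\mathbb P_{\rm u}$, almost surely, $\int_0^\infty(1+s)^2D_s^2\,ds<\infty$ and $(1+s)D_s\to0$. By the total variation convergence in Lemma 2(b), the martingale $\int e\widehat J\,d\widehat m$ has tight total quadratic variation under $\mathbb P_\ell$. Its supremum is therefore tight. By item 2 of that lemma, $S-\sigma\to\infty$ in probability on $\{\sigma\le S\}$. So on this event (5) gives, in $\mathbb P_\ell$-probability,
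$$G^{\rm stl}/\ell\to0,\qquad V-I_\sigma\widehat\Gamma\to0.\tag{12}$$
By item 3, for every bounded continuous $h$,
$$\mathbb E_\ell[h(V);\sigma\le S]\to(1-\rho)\,\mathbb Eh(I\Gamma),\tag{13}$$
where $I$ and $\Gamma$ are independent.

Next we remove $U$. Since $|dZ|\le d(J\bar I)$, integration by parts gives $|U|\le2\bar I_\sigma$, which is bounded in $L^2(\mathbb P_\ell)$. Moreover,
$$|f(\epsilon U+\epsilon V)-f(\epsilon V)-\epsilon f'(0)U|\le K\epsilon|U|\,\big(\epsilon|U|+\min(1,\epsilon|V|)\big).$$
By Cauchy–Schwarz and (13), this error contributes to (11) at most $K\epsilon+K\|\min(1,\epsilon|I\Gamma|)\|_2$ in the limit. That bound vanishes as $\epsilon\to0$. Up to such a vanishing error, every limit point of $n\,\mathbb Ef(G/n)$ therefore equals
$$\rho gf'(0)+(1-\rho)\frac{3\chi(\theta)}{2\epsilon}\,\mathbb Ef(\epsilon I\Gamma).\tag{14}$$

**The limit $\epsilon\to0$.** By Lemma 3 and dominated convergence, $x\,\mathbb P(|I\Gamma|>x)$ is bounded and tends to $\frac23\mathbb E|I|$. Thus, for each $\delta>0$, the measures $\epsilon^{-1}\mathbb P(\epsilon|I\Gamma|\in dx)$ converge weakly on $[\delta,\infty)$ to $\frac23\mathbb E|I|\,x^{-2}dx$. Their second moments on $[0,\delta]$ are $O(\delta)$.

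The variable $I\Gamma$ is symmetric, and the even part of $f$ is bounded and $O(x^2)$. Hence
$$\frac1\epsilon\,\mathbb Ef(\epsilon I\Gamma)\to\frac{\mathbb E|I|}3\int_0^\infty\frac{f(x)+f(-x)}{x^2}\,dx.$$
Substituting in (14) proves the first claim.

For $G^{\rm stl}$, the first step applies without the martingale $M$. The event $\{\sigma\le S\}$ contributes $o(1)$ by (12). ∎

### B.3 Proof of Theorem 1

By (5), (7), (8) and Lemma 1, $\mathbb EG=\chi(\theta)\widetilde{\mathbb E}[I_Sb(Y_S)]\to g$.

Apply Lemma 4 to the real and imaginary parts of $f(x)=e^{i\xi x}-1$. Since $\int_0^\infty2(1-\cos\xi x)x^{-2}dx=\pi|\xi|$,
$$n\big(\mathbb Ee^{i\xi G/n}-1\big)\to i\xi\rho g-(1-\rho)\frac{\pi\beta}2|\xi|.\tag{15}$$
Take $n=B$ and raise the characteristic function to the power $B$. This gives the limit of $\bar G_B$. The same argument gives the limit of $\bar G_B^{\rm stl}$. ∎

We also verify the two examples of Section 3.1. For $v=\chi$, we have $I_s=1-1/J_s$, so $I=1$ and $\alpha=\beta=\chi(\theta)$. For $v=1$, the function $h(y)=H(q(y))=\log(2\cosh y)-y\tanh y$ satisfies $\frac12h''+\tanh(y)h'=-\chi/2$ and vanishes at infinity. Itô's formula gives $\alpha=\beta=2H(q(\theta))$.

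## C Proof of Theorem 2

Put $n=B/\gamma$. From the state $\theta$, one increment is $X=-\sum_{j\le B}G_j/n$. By (15), with $\alpha=\beta=\chi(\theta)$ and $B/n=\gamma\to0$,
$$\gamma^{-1}\big(\mathbb Ee^{i\xi X}-1\big)\to-i\xi\rho\,\chi(\theta)(\theta-\theta^*)-(1-\rho)\frac\pi2\chi(\theta)|\xi|.\tag{16}$$
This holds along every convergent sequence of states. The left side is the local Lévy exponent of the chain run at the ticks of a Poisson clock of rate $1/\gamma$. The right side is the local exponent of (3).

We use two results of Jacod & Shiryaev (2003), with a continuous truncation function.

- Theorem VII.2.9: infinitely divisible laws converge exactly when their drifts, modified second characteristics and Lévy measures converge. The Lévy measures are tested on bounded continuous functions vanishing near zero.
- Theorem IX.4.8: suppose these local characteristics of a sequence of Markov processes converge locally uniformly in the state. Suppose the limiting characteristics are continuous, have locally uniformly vanishing jump tails, and define a well-posed martingale problem. If the initial laws converge, then the processes converge in the Skorokhod topology.

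The first result and (16) give convergence of the characteristics along convergent sequences of states, hence locally uniformly. The limiting Lévy density is $(1-\rho)\chi(\theta)/(2x^2)$, so the continuity and tail conditions hold. The coefficients of (3) are bounded and Lipschitz, so the limit is well posed. The Poisson-clock chain therefore converges to $\Theta$. The rescaled clock converges to the identity uniformly on bounded intervals, which gives the stated convergence.

If $\rho=1$, then (3) is an ordinary differential equation whose vector field points toward its only zero $\theta^*$. Hence $\Theta_t\to\theta^*$.

If $\rho=0$, put
$$\Lambda(s)=\int_0^s\cosh^2\!\big(\theta_0+\tfrac\pi2C_r\big)\,dr.$$
The process $\theta_0+\frac\pi2C_{\Lambda^{-1}(t)}$ has the same generator as $\Theta$, so we may take it to be $\Theta$. Then
$$\Lambda^{-1}(t)=\int_0^t\chi(\Theta_r)\,dr.$$
By scaling, $\Lambda(s)$ has the law of $s\int_0^1\cosh^2(\theta_0+\frac\pi2sC_r)\,dr$. Laplace's principle and right continuity give
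$$s^{-1}\log\Lambda(s)\Rightarrow\pi C^*,\qquad C^*=\sup_{r\le1}|C_r|\in(0,\infty).$$
At continuity points $x>0$, therefore,
$$\mathbb P\big(\Lambda^{-1}(t)>x\log t\big)=\mathbb P\big(\Lambda(x\log t)<t\big)\to\mathbb P(\pi xC^*<1).$$
Since $\chi=4q(1-q)$, this is (4). ∎

## D Proof of Theorem 3

For a given query $\theta$, the law of the trajectory does not depend on the target. On a common trajectory, the two gradients differ by
$$|G_1-G_2|=(J_S-1)\,\big|\tanh(Y_S-\theta+\theta_1^*)-\tanh(Y_S-\theta+\theta_2^*)\big|\le\tfrac12e^{4R+2|\theta|}D_S .$$
Here we used $\tanh x-\tanh y=\sinh(x-y)\operatorname{sech}x\operatorname{sech}y$ and $\operatorname{sech}(y+c)\le e^{|c|}\operatorname{sech}y$.

Two normal laws with variance $\eta^2$ and means $\delta$ apart have total variation distance at most $\min(1,\delta/2\eta)\le(\delta/2\eta)^{1/2}$. The two responses to one query thus differ in total variation by at most
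$$\tfrac12\,e^{2R+|\theta|}\,\eta^{-1/2}\,\mathbb E\sqrt{D_S}.\tag{17}$$

Let $\mathbb E_0$ denote expectation when $Y$ is a Brownian motion started at $\theta$. By (6),
$$\mathbb E\sqrt{D_S}=\frac{e^{-S/2}}{\cosh\theta}\,\mathbb E_0e^{A_S/2}.$$
Put $\nu=(\sqrt5-1)/2$, so that $\nu^2+\nu=1$. The function $h=\operatorname{sech}^\nu$ satisfies $h''+\chi h=\nu^2h$. Itô's formula gives $\mathbb E_0[e^{A_s/2}h(Y_s)]=e^{\nu^2s/2}h(\theta)$. Since $\chi\le h\le1$,
$$\mathbb E_0e^{A_S/2}=1+\frac12\int_0^S\mathbb E_0[\chi_se^{A_s/2}]\,ds\le\nu^{-2}e^{\nu^2S/2}.$$

We have $e^{|\theta|}\le2\cosh\theta$ and $\nu^{-2}<3$. So (17) is at most $3e^{2R}\eta^{-1/2}e^{-\nu S/2}$, uniformly in $\theta$.

Run the optimizer on both targets with the same internal randomness, and couple the responses optimally until the first disagreement. A union bound over the $n$ rounds completes the proof. ∎
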